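# Solution Existence and Compactness via Generic Tangency Sets in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a lower semicontinuous function over a closed subset of a reflexive Banach space with a locally uniformly rotund norm. The objective is assumed to be bounded below on bounded feasible sets. We test the problem only at points of tangency with spheres centered at the integer multiples of one vector. For a generic vector, these points determine the optimal value and decide coercivity. Under weak sequential lower semicontinuity, which is automatic in finite dimensions, they also characterize the existence of solutions and the weak compactness of the solution set. The test set is generically countable if the space is separable. In $\mathbb R^n$ it can be replaced by the solution set of a family of first-order inclusions, which is countable for almost every vector. No Lipschitz, semi-algebraic or qualification assumption is needed. This strengthens the criteria of Hung, Chuong and Anh, whose test set can be all of $\mathbb R^n$ and whose coercivity criterion fails in Hilbert space.

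**Keywords** Solution existence · Tangency variety · Proximal subdifferential · Coercivity · Weak compactness

**Mathematics Subject Classification** 49J27 · 49J52 · 90C26 · 90C48

## 1 Introduction

When the feasible set of an optimization problem is unbounded, the existence of solutions and the compactness of the solution set depend on the behavior of the objective at infinity. One way to study this behavior uses asymptotic analysis and regularization [1, 2]. Another uses variational analysis, through Palais–Smale conditions, subdifferentials at infinity or tangencies [12, 14, 15].

The tangency method inspects only the points at which a level set of the objective is tangent to a sphere with a fixed center. Pham [20] used it to characterize existence and compactness for polynomial problems. Lee, Lee and Pham [17] treated lower semicontinuous semi-algebraic problems under a qualification condition. Hung, Chuong and Anh [11, Theorems 3.2 and 4.2] obtained characterizations for all locally Lipschitz data on $\mathbb R^n$, using a tangency variety of Fritz John type. That variety can be the whole feasible set, in which case it gives no reduction of the problem.

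We consider the problem

$$\inf_{x\in X}\{f(x)\mid x\in\Omega,\ h_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$

where $X\ne\{0\}$ is a real reflexive Banach space, $\Omega\subset X$ is closed, and $f,h_i:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous (lsc). Let $S$ be the feasible set, $\delta_S$ its indicator function, and $F:=f+\delta_S$. *Throughout, $F$ is proper and bounded below on bounded sets.* Some results also require the following condition, which always holds if $\dim X<\infty$:

$$F\text{ is weakly sequentially lower semicontinuous.}\tag{W}$$

We address three questions:

- Can tangencies decide existence and compactness when the data are only lsc?
- Can the test set be made small without semi-algebraicity?
- Does the method have a valid form in infinite dimensions?

Our answer is to replace the fixed center by the centers $ja$, $j\in\mathbb Z\setminus\{0\}$, and to keep only tangency points with prescribed positive multipliers. For a generic $a$ and a locally uniformly rotund norm, these points determine the optimal value and decide coercivity. Under (W), they decide existence and weak compactness. They form a countable set if $X$ is separable. In $\mathbb R^n$, even the full solution set of the corresponding first-order inclusions is countable for almost every $a$. For existence one center suffices, and in the setting of [11] our test set is then a subset of the one used there.

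Several tools are borrowed. The logarithmic barrier is classical [10], as is the use of regularized minimizers in existence proofs [1, 2]. Lemma 2.1 adapts the generic existence arguments of [3, 4, 8, 16]. Generic centers are known to give tangency curves for polynomials [5], and generic finiteness of critical points is known for semi-algebraic functions [6]. Our proof of first-order countability combines the area formula with Minty's parametrization [18], which is used in a related way in [7]. To our knowledge, the line of centers and the resulting countable criteria are new.

Section 2 constructs the test sets, estimates their size and treats sublevel sets. Section 3 deals with the optimal value and existence. Section 4 characterizes compactness and contains the main result, Theorem 4.2. Section 5 concludes.

## 2 Preliminaries and Compactness of Sublevel Sets

We assume that the norm of $X$ is *locally uniformly rotund* (LUR):

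$$\|u_l\|\to\|u\|\ \text{ and }\ \|u_l+u\|\to2\|u\|\quad\Longrightarrow\quad u_l\to u.$$

Every reflexive space has an equivalent LUR norm [21], and the properties of (P) studied here are unaffected by renorming. An LUR norm is strictly convex, and it has the Kadec property: $u_l\rightharpoonup u$ and $\|u_l\|\to\|u\|$ imply $u_l\to u$. The space $\mathbb R^n$ carries the Euclidean norm.

We write $\mathbb N=\{1,2,\dots\}$, $B(c,r)$ for an open ball, $\mathcal S(P)$ for the solution set, and

$$S_{lev}(t):=\{x\mid F(x)\le t\},\qquad \ell:=\liminf_{\|x\|\to\infty}F(x).$$

Problem (P) is *coercive* if $\ell=+\infty$. As usual, $\inf\emptyset=+\infty$. A set is *residual* if its complement is of first category. Under (W), $F$ attains its infimum on every closed ball that meets $\operatorname{dom}F$. Also, bounded sublevel sets are then weakly compact, by the Eberlein–Šmulian theorem.

In $\mathbb R^n$, the *proximal subdifferential* $\partial_PF(x)$ at $x\in\operatorname{dom}F$ consists of the vectors $v$ such that, for some $\sigma>0$ and all $y$ near $x$,

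$$F(y)\ge F(x)+\langle v,y-x\rangle-\tfrac\sigma2\|y-x\|^2.\tag{2.1}$$

We use two known facts.

- **(F1)** A continuous function $V$ on an open subset of a reflexive space has a Fréchet subgradient at each point $c$ of a dense subset. That is, $V(c+h)\ge V(c)+\langle\xi,h\rangle-o(\|h\|)$ for some $\xi\in X^*$ [19, Sect. 2.3].
- **(F2)** Almost every fiber of a locally Lipschitz map $\mathbb R^n\to\mathbb R^n$ is countable. Almost every fiber of a locally Lipschitz map $\mathbb R^{n+1}\to\mathbb R^n$ is *countably 1-rectifiable*, that is, covered by countably many Lipschitz curves and an $\mathcal H^1$-null set [9, Theorems 3.2.3 and 3.2.22].

For $r,k\in\mathbb N$, put

$$\varphi_{r,k}(z):=-\frac1k\log\Big(1-\frac{\|z\|^2}{r^2}\Big)\ \text{ if }\|z\|<r,\qquad\varphi_{r,k}(z):=+\infty\ \text{ otherwise}.$$

This function is nonnegative and lsc. It is strictly convex on $B(0,r)$ and Lipschitz on smaller concentric balls.

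**Definition 2.1** Let $a,c\in X$.

(i) $\mathcal M(c)$ is the set of points that are local minimizers, with finite value, of $F+\varphi_{r,k}(\cdot-c)$ for some $r,k\in\mathbb N$. We put $\mathcal L(a):=\bigcup_{j\in\mathbb Z\setminus\{0\}}\mathcal M(ja)$.

(ii) If $X=\mathbb R^n$, we put $\Gamma(c):=\bigcup_{r,k\in\mathbb N}\Gamma_{r,k}(c)$, where

$$\Gamma_{r,k}(c):=\Big\{x\in\operatorname{dom}F\cap B(c,r)\ \Big|\ 0\in\partial_PF(x)+\frac{2(x-c)}{k(r^2-\|x-c\|^2)}\Big\},$$

and

$$\Theta(c):=\{x\in\operatorname{dom}F\mid0\in\partial_PF(x)+\lambda(x-c)\text{ for some }\lambda\ne0\}.$$

(iii) For $Z\subset\operatorname{dom}F$ and $B\subset X$, we put

$$\mu_Z(B):=\inf_{Z\cap B}f,\qquad\tau_Z:=\liminf_{x\in Z,\ \|x\|\to\infty}f(x),$$

with $\tau_Z=+\infty$ if $Z$ is bounded.

**Remark 2.1** Let $X=\mathbb R^n$. Since $\varphi_{r,k}$ is $C^2$ on its domain, $\mathcal M(c)\subset\Gamma(c)\subset\Theta(c)$.

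Suppose now that the data are locally Lipschitz. The variety $\Lambda^\infty(P)$ of [11] consists of the points $x\in S$ satisfying

$$0\in\nu_0\partial f(x)+\sum_{i=1}^m\nu_i\partial h_i(x)+\lambda x+N(x;\Omega),\qquad\nu_ih_i(x)=0\quad(i=1,\dots,m)$$

for some nonzero $(\nu,\lambda)\in\mathbb R^{m+1}_+\times\mathbb R$. Here $\partial$ and $N$ are the limiting subdifferential and normal cone. If $-\lambda x\in\partial_PF(x)$ with $\lambda\in\mathbb R$, then $x$ locally minimizes $y\mapsto f(y)+\lambda\langle x,y\rangle+\frac\sigma2\|y-x\|^2$ on $S$. The Fritz John rule [11, Lemma 2.1] then gives $x\in\Lambda^\infty(P)$. Hence

$$\mathcal M(0)\subset\Gamma(0)\subset\Theta(0)\subset\Lambda^\infty(P).$$

If $\inf(P)>-\infty$ and $Z=\Lambda^\infty(P)$, then $\tau_Z$ is the least tangency value at infinity of [11], or $+\infty$ if there is none.

**Definition 2.2** (i) A center $c$ is *regular* if each function $F+\varphi_{r,k}(\cdot-c)$ that is not identically $+\infty$ attains its infimum.

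(ii) For $a\in X$ and $R>0$, put

$$\mathcal B(a):=\{B(ja,r)\mid j\in\mathbb Z\setminus\{0\},\ r\in\mathbb N\},\qquad\mathcal B_R(a):=\{B(ja,r)\in\mathcal B(a)\mid\|ja\|-r\ge R\}.$$

The vector $a$ *detects* a set $E$ if, for every $R>0$, some ball of $\mathcal B_R(a)$ meets $E$.

(iii) The vector $a$ is *admissible* if all the centers $ja$, $j\ne0$, are regular and $a$ detects every unbounded sublevel set of $F$.

Under (W), every center is regular. The closure of a ball in $\mathcal B_R(a)$ lies in $\{x\mid\|x\|\ge R\}$.

**Lemma 2.1** *Let $G:X\to\mathbb R\cup\{+\infty\}$ be lsc and bounded below on bounded sets, and let $\varphi=\varphi_{r,k}$. For all $c$ in a residual set, $G+\varphi(\cdot-c)$ either is identically $+\infty$ or has exactly one global minimizer.*

*Proof* Put $V(c):=\inf_x\{G(x)+\varphi(x-c)\}$. This is finite exactly on the open set $D:=\operatorname{dom}G+B(0,r)$. For $c\in D$ and $\varepsilon>0$, the set

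$$E(c,\varepsilon):=\{x\mid G(x)+\varphi(x-c)\le V(c)+\varepsilon\}$$

is non-empty and closed. Let $O_i$ be the set of $c\in D$ such that $\operatorname{diam}E(c,\varepsilon)<1/i$ for some $\varepsilon>0$. By Cantor's intersection theorem, the minimizer exists and is unique for $c\in\bigcap_iO_i$. It suffices to show that each $O_i$ is open and dense in $D$.

*Openness.* Fix $c_0\in D$. The function $V$ is bounded above near $c_0$, and $G$ is bounded below on $B(c_0,r+1)$. Hence there are $\eta\in(0,r/2)$ and a ball $U\subset D$ about $c_0$, of diameter at most $\eta$, such that

$$\|x-c\|\le r-2\eta\quad\text{for all }c\in U,\ x\in E(c,1).$$

Let $L$ be a Lipschitz constant of $\varphi$ on $\{\|z\|\le r-\eta\}$. Then $|\varphi(x-c)-\varphi(x-c')|\le L\|c-c'\|$ for $c,c'\in U$ and $x\in E(c,1)$. It follows that $V$ is $L$-Lipschitz on $U$ and that

$$E(c,\varepsilon)\subset E(c_0,\varepsilon+2L\|c-c_0\|)\qquad(c\in U,\ 0<\varepsilon\le1).$$

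So $O_i$ is open.

*Density.* By (F1), it suffices to show that $c\in\bigcap_iO_i$ whenever $V$ has a Fréchet subgradient $\xi$ at $c\in D$. By reflexivity and strict convexity, $\psi:=\varphi+\langle\xi,\cdot\rangle$ has a unique minimizer $z$. Let $x_l\in E(c,\varepsilon_l)$ with $\varepsilon_l\to0$, and put $z_l:=x_l-c$. For $t\in(0,1)$ and $h:=t(z_l-z)$, convexity gives

$$V(c+h)\le G(x_l)+\varphi((1-t)z_l+tz)\le V(c)+\varepsilon_l+t(\varphi(z)-\varphi(z_l)).$$

Since $\|h\|\le2rt$, we also have $V(c+h)\ge V(c)+t\langle\xi,z_l-z\rangle-o(t)$, uniformly in $l$. Therefore

$$\psi(z_l)\le\psi(z)+\varepsilon_l/t+o(t)/t.$$

Letting $l\to\infty$ and then $t\downarrow0$ gives $\psi(z_l)\to\psi(z)$. Every weak subsequential limit of the bounded sequence $(z_l)$ thus minimizes $\psi$, so $z_l\rightharpoonup z$. It follows that $\varphi(z_l)\to\varphi(z)$, and hence $\|z_l\|\to\|z\|$. The Kadec property yields $x_l\to c+z$. As $(x_l)$ was arbitrary, $\operatorname{diam}E(c,\varepsilon)\to0$ as $\varepsilon\downarrow0$. □

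The next lemma explains why a single line of centers is enough.

**Lemma 2.2** *Let $E\subset X$ be unbounded. The vectors that detect $E$ form a residual set. If $X$ is a Hilbert space, then $a$ detects $E$ whenever $\langle a,\cdot\rangle$ is unbounded on $E$. In $\mathbb R^n$, every vector outside some hyperplane detects $E$.*

*Proof* For $R\in\mathbb N$, consider the open set

$$W_R:=\{a\mid\|ja\|-\|ja-y\|>R+1\text{ for some }j\in\mathbb Z\setminus\{0\},\ y\in E\}.$$

For such $a,j,y$ and $r:=\lfloor\|ja-y\|\rfloor+1$, we have $y\in B(ja,r)\in\mathcal B_R(a)$. So every $a\in\bigcap_RW_R$ detects $E$.

To prove that $W_R$ is dense, fix $a_0\in X$ and $\delta>0$. We claim that there is $\eta>0$ with

$$\max\{\|a_0+u\|,\|a_0-u\|\}\ge\|a_0\|+\eta\quad\text{whenever }\|u\|=\delta.\tag{2.2}$$

Otherwise, there are $u_l$ of norm $\delta$ with $\|a_0\pm u_l\|\to\|a_0\|$. The inequalities

$$3\|a_0\|-\|a_0-u_l\|\le\|2a_0+u_l\|\le\|a_0\|+\|a_0+u_l\|$$

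give $\|2a_0+u_l\|\to2\|a_0\|$. The LUR property then forces $u_l\to0$, a contradiction.

Choose $y\in E$ with $t:=\|y\|/\delta>(R+1)/\eta$. By (2.2), there is a sign $s\in\{-1,1\}$ such that $a:=a_0+sy/t$ satisfies $\|a\|\ge\|a_0\|+\eta$. Since $sta-y=sta_0$, we get

$$\|sta\|-\|sta-y\|\ge t\eta>R+1.$$

With $a,s,y$ fixed, the left-hand side is nondecreasing in $t\ge0$, by the triangle inequality. Taking $j=s\lceil t\rceil$ shows that $a\in W_R$. As $\|a-a_0\|=\delta$, density follows.

In a Hilbert space, for $a\ne0$,

$$\|ja\|-\|ja-y\|\to\pm\langle a,y\rangle/\|a\|\quad\text{as }j\to\pm\infty,$$

which proves the second assertion. In $\mathbb R^n$, choose $y_l\in E$ with $\|y_l\|\to\infty$ and $y_l/\|y_l\|\to d$. Then $\langle a,\cdot\rangle$ is unbounded on $E$ for every $a\notin d^\perp$. □

**Proposition 2.1** *The following statements hold.*

(i) *The regular centers and the admissible vectors form residual sets. In $\mathbb R^n$, every vector outside some hyperplane is admissible.*

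(ii) *If $X$ is separable, then $\mathcal M(c)$ is countable for all $c$ in a residual set.*

(iii) *If $X=\mathbb R^n$, then for almost every $c$ the set $\Gamma(c)$ is countable and $\Theta(c)$ is countably 1-rectifiable.*

*Proof* (i) Apply Lemma 2.1 to $G=F$ and all $r,k$. This shows that the set $C$ of regular centers is residual, and hence so is $\bigcap_{j\ne0}j^{-1}C$. In $\mathbb R^n$ both sets are the whole space.

If $\ell=+\infty$, no sublevel set is unbounded and we are done. Otherwise, choose $y_l\in\operatorname{dom}F$ with $\|y_l\|\to\infty$ and $F(y_l)\to\ell$. If $\ell$ is finite and $S_{lev}(\ell)$ is unbounded, choose the $y_l$ in that set. An unbounded $S_{lev}(t)$ has $t\ge\ell$, so it contains all but finitely many $y_l$. For large $R$, the balls of $\mathcal B_R(a)$ miss any given finite set. Thus a vector that detects $\{y_l\mid l\in\mathbb N\}$ detects every unbounded sublevel set, and Lemma 2.2 applies.

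(ii) Let $\mathcal U$ be the family of closed balls with rational radii and centers in a fixed countable dense set. Each $x\in\mathcal M(c)$ is a global minimizer, with finite value, of $F+\delta_U+\varphi_{r,k}(\cdot-c)$ for some $U\in\mathcal U$ and $r,k\in\mathbb N$. By Lemma 2.1, for $c$ in a residual set each of these countably many functions has at most one such minimizer.

(iii) Take an open ball $U$ with rational center and radius, and $\sigma\in\mathbb N$. Let $A$ be the set of pairs $(x,v)$ with $x\in U\cap\operatorname{dom}F$ such that (2.1) holds for all $y\in U$. These countably many sets cover the graph of $\partial_PF$, so we may treat one of them at a time.

For $(x,v),(x',v')\in A$, adding the two inequalities (2.1) gives

$$\langle v-v',x-x'\rangle\ge-\sigma\|x-x'\|^2.$$

With $w:=v+(\sigma+1)x$ and $w':=v'+(\sigma+1)x'$, this reads $\langle w-w',x-x'\rangle\ge\|x-x'\|^2$. Hence $\|x-x'\|\le\|w-w'\|$, so $x$ is a Lipschitz function of $w$. Extend it to a Lipschitz map $p:\mathbb R^n\to\mathbb R^n$, and put $q(w):=w-(\sigma+1)p(w)$. Then

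$$A\subset\{(p(w),q(w))\mid w\in\mathbb R^n\}.$$

The map $\nabla\varphi_{r,k}$ is an odd diffeomorphism of $B(0,r)$ onto $\mathbb R^n$. Let $g$ be its inverse. A point $x$ lies in $\Gamma_{r,k}(c)$ exactly when $c=x+g(v)$ for some $v\in\partial_PF(x)$. The points arising from $A$ therefore lie in $p(H^{-1}(c))$, where $H:=p+g\circ q$ is locally Lipschitz. By (F2), this set is countable for almost every $c$.

Similarly, $x\in\Theta(c)$ implies $c=x+tv$ for some $t\in\mathbb R$ and $v\in\partial_PF(x)$. The points arising from $A$ lie in the image, under $(w,t)\mapsto p(w)$, of the fiber over $c$ of the map $(w,t)\mapsto p(w)+tq(w)$. The second part of (F2) completes the proof. □

We now show that these sets retain the information needed about (P).

**Lemma 2.3** *Let $c$ be regular and $\mathcal M(c)\subset Z\subset\operatorname{dom}F$. Then $\mu_Z(B(c,r))=\inf_{B(c,r)}F$ for every $r\in\mathbb N$.*

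*Proof* The inequality "$\ge$" is clear. Let $y\in B(c,r)\cap\operatorname{dom}F$, and let $x_k$ minimize $F+\varphi_{r,k}(\cdot-c)$. Then $x_k\in Z\cap B(c,r)$. Since $\varphi_{r,k}\ge0$, we have $f(x_k)\le F(y)+\varphi_{r,1}(y-c)/k$. Let $k\to\infty$. □

**Proposition 2.2** *Let $a$ be admissible and $\mathcal L(a)\subset Z\subset\operatorname{dom}F$.*

(i) *We have $\tau_Z=\ell$. In particular, $S_{lev}(t)$ is bounded for $t<\tau_Z$ and unbounded for $t>\tau_Z$.*

(ii) *Assume (W), and let $t\in\mathbb R$. Then $S_{lev}(t)$ is weakly compact if and only if there is $R>0$ such that $\mu_Z(B)>t$ for all $B\in\mathcal B_R(a)$.*

*Proof* Admissibility and Lemma 2.3 give the implication

$$S_{lev}(t)\text{ is unbounded}\quad\Longrightarrow\quad\forall R>0\ \ \exists B\in\mathcal B_R(a):\ \mu_Z(B)\le t.\tag{2.3}$$

(i) Clearly $\tau_Z\ge\ell$. If $t>\ell$, then $S_{lev}(t)$ is unbounded. By (2.3), $Z$ contains points $x_l$ with $\|x_l\|\ge l$ and $f(x_l)\le t+1/l$. Hence $\tau_Z\le t$, and so $\tau_Z=\ell$.

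(ii) If the stated condition holds, then $S_{lev}(t)$ is bounded by (2.3), and so it is weakly compact. Conversely, let $S_{lev}(t)\subset B(0,R)$ and $B\in\mathcal B_R(a)$. Then $F>t$ on the closure of $B$. The infimum of $F$ on this closed ball is attained or equals $+\infty$. Thus $\mu_Z(B)>t$. □

We close the section with two examples on the size of the test sets.

**Example 2.1** Let $\theta:\mathbb R\to\mathbb R$ be Lipschitz and monotone on no interval. One such function is $\theta(t)=\int_0^t(2\chi_E-1)$, where $E$ and its complement both meet every interval in positive measure. A continuous function without local minimizers in an open interval is monotone on a subinterval. Hence the local minimizers of $\theta$ are dense, and so are those of $f(x):=\sum_i\theta(x_i)$ in $\mathbb R^n$. It follows that $0\in\partial f(x)$ for every $x$.

For the unconstrained problem, the variety of [11] is therefore all of $\mathbb R^n$, wherever its center is placed. In contrast, $\Gamma(c)$ is countable for almost every $c$.

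Constraints can cause the same collapse. For any locally Lipschitz data, replacing $h_1$ by $\max\{h_1,0\}^2$ gives $\Lambda^\infty(P)=S$. Our sets depend only on $F$ and do not change.

**Example 2.2** If $F$ is of class $C^{1,1}$, then $\partial_PF=\{\nabla F\}$. We show that Proposition 2.1(iii) fails with gradients for $C^{1,\alpha}$ functions, for every $\alpha<1$. In particular, $\partial_P$ cannot be replaced by the Fréchet or the limiting subdifferential.

Fix $N\ge2$ and split $[0,1]$ into $3N$ equal intervals, grouped in $N$ consecutive triples. Let $Q:[0,1]\to[0,1]$ be the continuous self-affine function with $Q(0)=0$ and $Q(1)=1$ defined as follows. Over the $i$-th triple, its graph consists of three affine copies of the whole graph, crossing $[(i-1)/N,i/N]$ upward, downward and upward.

On each interval of generation $l$, which has length $(3N)^{-l}$, the oscillation of $Q$ is $N^{-l}$. So $Q$ is Hölder with exponent $\alpha_N=\log N/\log(3N)$, and $\alpha_N\to1$. Each value is taken uncountably often, since there are at least three choices of subinterval in every generation.

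Extend $Q$ by $Q(x+1)=Q(x)+1$. Then $\max_x|Q(x)-x|<1$, and we can define $f\in C^{1,\alpha_N}(\mathbb R)$ by $f'(x):=\varphi_{1,1}'(Q(x)-x)$. For every $c$, each point of the uncountable set $Q^{-1}(c)$ solves $f'(x)+\varphi'_{1,1}(x-c)=0$.

## 3 Finiteness of the Optimal Value and Existence of Solutions

The first theorem of this section does not need (W).

**Theorem 3.1** (i) *Let $c$ be regular and $\mathcal M(c)\subset Z\subset\operatorname{dom}F$. Then $\inf(P)=\inf_Zf$, and this value is finite if and only if $\tau_Z>-\infty$.*

(ii) *Let $a$ be admissible and $\mathcal L(a)\subset Z\subset\operatorname{dom}F$. Then (P) is coercive if and only if $\tau_Z=+\infty$. All minimizing sequences of (P) are bounded if and only if $\inf_Zf<\tau_Z$.*

*Proof* (i) Letting $r\to\infty$ in Lemma 2.3 gives $\inf(P)=\inf_Zf\le\tau_Z$. If $\inf(P)=-\infty$, choose $x_l\in Z$ with $f(x_l)\to-\infty$. Since $F$ is bounded below on bounded sets, $\|x_l\|\to\infty$, and so $\tau_Z=-\infty$.

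(ii) An unbounded minimizing sequence exists exactly when $\inf(P)=\ell$. Both assertions now follow from (i), applied with $c=a$, and Proposition 2.2(i). □

**Example 3.1** Let $X=\Omega=L^2(0,1)$, with no inequality constraints, and let

$$f(x):=\int_0^1s\,x(s)^2\,ds.$$

This function is convex and continuous, $\mathcal S(P)=\{0\}$, and $\ell=0$. The equation $2\nu_0sx(s)+\lambda x(s)=0$ with $(\nu_0,\lambda)\ne0$ forces $x=0$. Hence the variety of [11] is $\{0\}$, and there is no tangency value at infinity. The criterion of [11, Theorem 3.1(ii)] would wrongly declare (P) coercive.

Now take $a\equiv1$. Let $y_\varepsilon(s):=1/(s\sqrt{\log(1/\varepsilon)})$ on $(\varepsilon,1)$, and $y_\varepsilon:=0$ elsewhere. Then $f(y_\varepsilon)=1$ and $\langle a,y_\varepsilon\rangle\to\infty$ as $\varepsilon\downarrow0$. By homogeneity and Lemma 2.2, $a$ is admissible. So $\tau_{\mathcal L(a)}=0$, which gives the correct answer.

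Suppose instead that $a$ vanishes on some interval $(0,\varepsilon)$. Points of $\mathcal L(a)$ have the form $x(s)=\lambda ja(s)/(2s+\lambda)$ with $\lambda>0$. They satisfy $f(x)\ge\varepsilon\|x\|^2$, so $\tau_{\mathcal L(a)}=+\infty$. Such vectors $a$ are dense. Thus "residual" cannot be improved to "open and dense" in Proposition 2.1(i).

We turn to existence, for which any single center can be used.

**Theorem 3.2** *Assume (W). Let $c\in X$ be arbitrary and $\mathcal M(c)\subset Z\subset\operatorname{dom}F$. The following conditions are equivalent:*

(i) *$\mathcal S(P)\ne\emptyset$.*

(ii) *There is $r\in\mathbb N$ such that $Z\cap B(c,r)\ne\emptyset$ and $\mu_Z(B(c,r))\le\tau_Z$.*

(iii) *There is $\bar x\in\operatorname{dom}F$ with $f(\bar x)\le\tau_Z$.*

*Proof* [(i)⇒(ii)] Choose $r$ so that $B(c,r)$ contains a solution. By Lemma 2.3, $\mu_Z(B(c,r))=\inf(P)$, which is finite and at most $\tau_Z$.

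[(ii)⇒(iii)] Let $\bar x$ minimize $F$ on the closure of $B(c,r)$. Then $f(\bar x)\le\mu_Z(B(c,r))\le\tau_Z$.

[(iii)⇒(i)] By Theorem 3.1(i), $Z$ contains a minimizing sequence. If it has a bounded subsequence, then a weak subsequential limit solves (P) by (W). Otherwise it tends to infinity in norm. In that case $f(\bar x)\le\tau_Z\le\inf(P)$, so $\bar x$ is a solution. □

By Remark 2.1, the choice $c=0$, $Z=\Lambda^\infty(P)$ recovers the existence criterion of [11, Theorem 3.2]. The theorem shows that the subsets $\Gamma(0)$ and $\mathcal M(0)$ already suffice.

**Example 3.2** Theorem 3.2 fails in every non-reflexive Banach space. By James's theorem [13], such a space has a functional $\xi$ that does not attain its norm. The function $f(x):=\|x\|^2-\langle\xi,x\rangle$ is convex, continuous and coercive. Hence (W) holds, and (iii) holds for every $Z$. However, the infimum $-\|\xi\|^2/4$ is not attained.

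## 4 Weak Compactness of the Solution Set

The criterion in [11, Theorem 4.2] uses a set that contains every solution of (P). The following one does not require the test set to contain any solution.

**Theorem 4.1** *Assume (W). Let $a$ be admissible and $\mathcal L(a)\subset Z\subset\operatorname{dom}F$. The following conditions are equivalent:*

(i) *$\mathcal S(P)$ is non-empty and weakly compact.*

(ii) *There are $R>0$ and a ball $B_0\in\mathcal B(a)$ meeting $Z$ such that $\mu_Z(B_0)<\mu_Z(B)$ for all $B\in\mathcal B_R(a)$.*

(iii) *There are $R>0$ and $\bar x\in\operatorname{dom}F$ such that $f(\bar x)<\mu_Z(B)$ for all $B\in\mathcal B_R(a)$.*

(iv) *Some sublevel set of $F$ is non-empty and weakly compact.*

*Proof* [(i)⇒(ii)] Choose $B_0=B(a,r)$ containing a solution. Lemma 2.3 gives $\mu_Z(B_0)=\inf(P)\in\mathbb R$. Apply Proposition 2.2(ii) with $t=\inf(P)$, for which $S_{lev}(t)=\mathcal S(P)$.

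[(ii)⇒(iii)] Let $\bar x$ minimize $F$ on the closure of $B_0$. Then $f(\bar x)\le\mu_Z(B_0)$.

[(iii)⇒(iv)] The set $S_{lev}(f(\bar x))$ contains $\bar x$, and it is weakly compact by Proposition 2.2(ii).

[(iv)⇒(i)] The given sublevel set lies in a closed ball. A minimizer of $F$ on that ball solves (P). Thus $\mathcal S(P)$ is a non-empty bounded sublevel set, and so it is weakly compact. □

The inequalities in (ii) and (iii) need not be uniform in $B$. The theorem therefore covers the borderline case $\inf(P)=\tau_Z$, which occurs in Example 3.1 with $a\equiv1$.

Combining these criteria with Proposition 2.1 gives the main result.

**Theorem 4.2** *Consider (P) under the standing assumptions, in either of the following settings:*

(a) *$X$ is separable, and $Z_a:=\mathcal L(a)$.*

(b) *$X=\mathbb R^n$, and $Z_a:=\bigcup_{j\in\mathbb Z\setminus\{0\}}\Gamma(ja)$.*

*For all $a$ in a residual set in case (a), and for almost every $a$ in case (b), the set $Z:=Z_a$ is **countable** and has the following properties.*

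(i) *$\inf(P)=\inf_Zf$, and (P) is coercive if and only if $\tau_Z=+\infty$.*

(ii) *Under (W), $\mathcal S(P)\ne\emptyset$ if and only if some $B_0\in\mathcal B(a)$ meets $Z$ and satisfies $\mu_Z(B_0)\le\tau_Z$.*

(iii) *Under (W), $\mathcal S(P)$ is non-empty and weakly compact if and only if, for some $B_0\in\mathcal B(a)$ meeting $Z$ and some $R>0$,*

$$\mu_Z(B_0)<\mu_Z(B)\quad\text{for all }B\in\mathcal B_R(a).$$

*In case (b), (W) holds automatically and weak compactness is compactness.*

*Proof* Let $N$ be the exceptional set of Proposition 2.1(ii) in case (a), or of Proposition 2.1(iii) in case (b). Remove from $X$ the set $\bigcup_{j\ne0}j^{-1}N$ and the inadmissible vectors. By Proposition 2.1, the removed set is of first category in case (a) and Lebesgue-null in case (b).

For every remaining $a$, the set $Z$ is countable, and $\mathcal L(a)\subset Z\subset\operatorname{dom}F$ by Remark 2.1. Assertion (i) is Theorem 3.1. Assertion (ii) is Theorem 3.2, applied with the centers $c=ja$. Assertion (iii) is Theorem 4.1. □

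If $F$ is semi-algebraic in case (b), each set $\Gamma_{r,k}(ja)$ is semi-algebraic and countable, hence finite. The qualification condition of [17] is not needed.

The next example shows that, with positive multipliers, one center cannot decide compactness.

**Example 4.1** Let $d\in\mathbb R^n$ be a unit vector. Consider the unconstrained problems with objectives

$$f_1(x):=\|x\|^2,\qquad f_2(x):=\|x\|^2-\max\{\langle x,d\rangle,0\}^2.$$

Their solution sets are $\{0\}$ and the ray $\mathbb R_+d$.

Let $\langle c,d\rangle\le0$ and $\lambda>0$. Suppose that $\nabla f_i(x)+\lambda(x-c)=0$ for $i=1$ or $i=2$. Taking the scalar product with $d$ gives $\langle x,d\rangle\le0$. On this half-space the two functions agree, and so do their gradients.

The two problems therefore have the same tangency points with positive multipliers, with the same multipliers and values, for all centers $c$ with $\langle c,d\rangle\le0$. No criterion using only these data can distinguish them. Thus both signs of $j$ are needed in Theorem 4.1, and the exceptional hyperplane in Proposition 2.1(i) cannot be omitted.

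**Remark 4.1** In $\mathbb R^n$, one arbitrary center $c$ suffices if all real multipliers are allowed. Let

$$Z:=\Theta(c)\cup\{x\in\operatorname{dom}F\mid0\in\partial_PF(x)\},\qquad A_{R,s}:=\{x\mid R<\|x-c\|<s\}.$$

On $A_{R,s}$, the function

$$\beta(x):=-\log\frac{(s^2-\|x-c\|^2)(\|x-c\|^2-R^2)}{s^4}$$

is smooth and nonnegative. It tends to $+\infty$ at the boundary, and its gradient is a multiple of $x-c$. Minimizing $F+\beta/k$ as in Lemma 2.3 gives $\mu_Z(A_{R,s})=\inf_{A_{R,s}}F$. Hence $\tau_Z=\ell$.

Moreover, $S_{lev}(t)$ is compact if and only if, for some $R>0$, we have $\mu_Z(A_{R,s})>t$ for all $s>R$. Necessity holds because $F$ attains its infimum on closed annuli, and sufficiency is immediate. Consequently, $\mathcal S(P)$ is non-empty and compact if and only if there are $\bar x\in\operatorname{dom}F$ and $R>0$ with

$$f(\bar x)<\mu_Z(A_{R,s})\quad\text{for all }s>R.$$

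For $c=0$ and locally Lipschitz data, $Z\subset\Lambda^\infty(P)$ by Remark 2.1. So compactness can also be decided on a subset of the variety of [11]. This set need not be countable, but for almost every $c$ its non-critical part is countably 1-rectifiable.

## 5 Conclusions

We have extended the tangency criteria of [11] from locally Lipschitz problems on $\mathbb R^n$ to lsc problems on reflexive spaces whose objective is bounded below on bounded feasible sets. The existence and compactness criteria require (W). For a generic line of centers in a separable space, a countable test set suffices. In $\mathbb R^n$, that set can be defined by first-order conditions alone. The examples show that reflexivity, the proximal subdifferential and the two directions of the line cannot simply be dropped.

The criteria still involve infinitely many subproblems, so they are not finite decision procedures. They also do not provide the finite branch decomposition available for semi-algebraic data [17, 20]. In infinite dimensions, we have proved countability only for local minimizers of the barrier problems. It would be of interest to identify infinite-dimensional classes in which all first-order test points are countable, and to find analogous test sets for vector problems.
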